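\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\ind}{\mathbf 1}

\title{A bounded time-dependent drift can destroy uniqueness\\
in the Heston model when the Feller condition fails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stochastic differential equation
\[
dX_t=\theta a(t,X_t)\,dt+\mu Y_t^{2p}\,dt+Y_t^p\,dW_t,
\]
where $Y$ is a Cox--Ingersoll--Ross process with a positive initial value, driven by a Wiener process that is not perfectly correlated with $W$. In the Heston case $p=1/2$, we prove that uniqueness in law holds for all bounded measurable time-dependent drifts if and only if $Y$ satisfies the Feller condition. More generally, suppose that this condition fails and that $a$ is bounded and $\alpha$-H\"older in space, uniformly in time, with $0\le\alpha<1$. Then the critical exponent is $(2p-1)/(2p+1)$. Above it, the equation has a unique strong solution. Below it, we construct a drift for which uniqueness in law fails for every $\theta\ne0$. At the critical exponent, uniqueness holds for small $|\theta|$, and we construct a drift for which it fails for all large $|\theta|$.
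\end{abstract}

\section{Introduction}

This paper asks how much of the regularizing effect of the noise survives in the equation
\begin{equation}\label{eq:intro}
dX_t=\theta a(t,X_t)\,dt+\sigma_1(t,X_t)\sigma_2(t,Y_t)\,dW_t
\end{equation}
when the factor $\sigma_2(t,Y_t)$ can touch zero. For additive Wiener noise, every bounded measurable drift gives a unique strong solution, by the theorems of Zvonkin~\cite{Z} and Veretennikov~\cite{V}. Bel Hadj Khlifa, Mishura, Ralchenko, and Zili~\cite[Thm.~2]{BMRZ} proved weak existence and uniqueness for~\eqref{eq:intro} with a bounded measurable drift and a diffusion $Y$. They assume that all coefficients are bounded, that the correlation is not perfect, and that the diffusion coefficients are continuous and strictly positive. Similarly, their example with the Cox--Ingersoll--Ross (CIR) process~\cite[Example~4]{BMRZ} is stated under the Feller condition, which keeps $Y$ away from zero.

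When the Feller condition fails, $Y$ vanishes only on a random set of times of Lebesgue measure zero, which a nonrandom drift cannot anticipate. So one may expect positivity to be a technical assumption. We show that it is not, and we find how fast the volatility may vanish. We consider the system
\begin{align}
dX_t&=\theta a(t,X_t)\,dt+\mu Y_t^{2p}\,dt+Y_t^p\,dW_t, & X_0&=x_0\in\R,\label{eq:X}\\
dY_t&=(\nu-\lambda Y_t)\,dt+\sqrt{2Y_t}\,dB_t, & Y_0&=y_0>0,\label{eq:Y}
\end{align}
where $p>0$, $\nu>0$, $\lambda\ge0$, $\mu\in\R$, and $dW_t\,dB_t=\rho\,dt$ with $|\rho|<1$. These restrictions are in force throughout the paper. The Feller condition is $\nu\ge1$. The term with $\mu$ is included to cover logarithms of prices, in particular, in the model of Heston~\cite{H}, where $p=1/2$.

For $\alpha\in[0,1)$, let $\A_\alpha$ be the class of bounded Borel functions $a(t,x)$ such that
\[
[a]_\alpha=\sup_{t}\sup_{x\ne x'}\frac{|a(t,x)-a(t,x')|}{|x-x'|^\alpha}<\infty.
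\]
Thus $\A_0$ consists of all bounded Borel functions. Put
\[
H=p+\tfrac12,\qquad \chi=H(1-\alpha).
\]
Theorems~\ref{th:non} and~\ref{th:uniq} give the following classification.
\begin{itemize}
\item If $\nu\ge1$ or $\chi<1$, then Eq.~\eqref{eq:X} has a unique strong solution for all $a\in\A_\alpha$ and all $\theta$.
\item If $\nu<1$ and $\chi=1$, then the same is true when $|\theta|[a]_\alpha$ is small. However, for some $a\in\A_\alpha$, uniqueness in law fails for all large $|\theta|$.
\item If $\nu<1$ and $\chi>1$, then, for some $a\in\A_\alpha$, uniqueness in law fails for all $\theta\ne0$.
\end{itemize}
The main result is the counterexample for $\chi=1$, which includes the Heston model with a bounded drift. It works for every $\nu<1$, for every initial point, and even for independent $W$ and $B$.

The closest uniqueness results assume continuous coefficients. Feehan and Pop~\cite{FP} proved well-posedness of the martingale problem for operators of Heston type with H\"older coefficients, without the Feller condition. Bass and Perkins~\cite{BP} treated a similar degeneracy in catalytic branching networks with continuous time-independent coefficients. Our example shows that results of this kind do not extend to bounded measurable time-dependent drifts, even with the diffusion matrix of the Heston model itself.

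The exponent $\alpha=1-1/H$, which corresponds to $\chi=1$, is the one suggested by scaling. Chaudru de Raynal~\cite{C} gave a counterexample of Peano type below this exponent for a symmetric $H$-self-similar noise. It starts at the singular point of the drift and needs the drift to dominate the noise on small time scales. In our setting, the noise is nondegenerate at the initial time and at almost every other time, and for $\chi=1$ the rescaling gives the drift no advantage. Other counterexamples use a discontinuous diffusion matrix, as in Nadirashvili~\cite{N}, or a drift of negative regularity, as in Hess-Childs and Rowan~\cite{HR}, where uniqueness in law is preserved. We know of no earlier counterexample for the Heston model with a bounded drift.

Our drift acts as a switch with a low and a high output. It contains two groups of small copies of itself, and a high output requires a high output of some copy in each group. This requirement squares the probability of a false high output. The copies may malfunction when the volatility is large, but then a final stage uses the same large volatility to reset the output to the low value. If $\nu<1$, then $Y$ is small often enough for a true high output to be passed on. As a result, both outputs are consistent through infinitely many scales. Vector fields made of rescaled stages are familiar in transport theory~\cite{D,CCS}, and the recursive suppression of errors is an idea from the theory of reliable circuits~\cite{MS}. In the proof of uniqueness, we freeze the drift along a trajectory, as in~\cite{DM,C}.

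Section~\ref{sec:non} contains the counterexamples, and Section~\ref{sec:uniq} the matching existence and uniqueness theorem. In Section~\ref{sec:ex}, we apply them to particular models. Auxiliary lemmas are proved in Section~\ref{app}.

\section{Nonuniqueness results for weak and strong solutions}\label{sec:non}

\subsection{Notation and scaling}

Let $(B,B^\perp)$ be a two-dimensional Wiener process with respect to a filtration $(\F_t)$ satisfying the usual conditions, and let $W=\rho B+\sqrt{1-\rho^2}\,B^\perp$. A solution of~\eqref{eq:X} is called strong if it is adapted to the augmented filtration of $(B,W)$. Denote
\[
N_t=\int_0^tY_s^p\,dW_s+\mu\int_0^tY_s^{2p}\,ds,\qquad
\|N\|=\sup_{0\le s<t\le1}\frac{|N_t-N_s|}{(t-s)^{1/3}}.
\]
For a bounded Borel function $b$, the equation
\begin{equation}\label{eq:ode}
X_t=x+\int_s^tb(u,X_u)\,du+N_t-N_s,\qquad t\ge s,
\end{equation}
makes sense path by path. We call $b$ \emph{regular} if it is also Lipschitz in $x$, uniformly in $t$. In this case, \eqref{eq:ode} has a unique solution $\Phi_{s,t}(x)$, which is nondecreasing in $x$ and in $b$.

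If $b(t,\cdot)$ is only continuous for each $t$, then~\eqref{eq:ode} has a maximal and a minimal solution for every path of $N$, and both are strong solutions. Indeed, the regular functions $\sup_z(b(t,z)-n|x-z|)$ decrease to $b$, locally uniformly in $x$ for each $t$. The corresponding solutions dominate every solution of~\eqref{eq:ode} and decrease to one of them. The minimal solution is obtained symmetrically.

We call parameters $(\lambda',\mu',\rho)$ \emph{admissible} if $0\le\lambda'\le\lambda$, $|\mu'|\le|\mu|$, and $|\rho|<1$. The symbols $\P_y$ and $\E_y$ refer to the pair $(Y,N)$ with $Y_0=y\ge0$ and with arbitrary admissible parameters in place of $(\lambda,\mu,\rho)$. All bounds in this section are uniform over admissible parameters. We use the following consequence of Brownian scaling and the Markov property. For $t_0\ge0$ and $0<r\le1$, the conditional law of
\begin{equation}\label{eq:scale}
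\bigl(r^{-1}Y_{t_0+rs},\ r^{-H}(N_{t_0+rs}-N_{t_0})\bigr)_{s\ge0}
\end{equation}
given $\F_{t_0}$ is $\P_{Y_{t_0}/r}$, with the admissible parameters $(r\lambda',r^H\mu',\rho)$.

\subsection{Construction of a self-similar drift}

\begin{prop}\label{prop}
Let $\nu<1$, $p\ge1/2$, and $\alpha_*=1-1/H$. There exist $\theta_2<\infty$, $q_0>0$, and a Borel function $f\colon[0,1)\times\R\to[-1,1]$, depending only on $\nu,\lambda,\mu,p$, such that:
\begin{enumerate}[\rm(i)]
\item $[f]_{\alpha_*}<\infty$, and $f(t,\cdot)$ is Lipschitz for each $t$;
\item if $\theta\ge\theta_2$, $|x|\le1$, and $y\le1$, then the minimal and maximal solutions of~\eqref{eq:ode} with $s=0$ and $b=\theta f$ differ at time $1$ with $\P_y$-probability at least $q_0$.
\end{enumerate}
\end{prop}

\begin{proof}
For an integer $J\ge3$, to be fixed in Step~2, put
\[
\delta=\frac1{10J},\qquad \ell=\delta^H\le\frac1{30},\qquad
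t_{j,i}=\frac{2j+1}5+2i\delta,\quad j\in\{0,1\},\ 0\le i<J.
\]
Note that $\ell/\delta=\ell^{\alpha_*}\le1$. We call $[1/5,2/5)$ \emph{phase} $0$ and $[3/5,4/5)$ \emph{phase} $1$. The intervals $[t_{j,i},t_{j,i}+\delta)$ are the \emph{slots} of phase $j$. A slot is \emph{quiet} if $Y_{t_{j,i}}\le\delta$. Let $Q_j$ be the number of quiet slots in phase $j$.

\medskip
\emph{Step 1. There are many quiet slots.} We claim that there is $q\in(0,1/2]$ such that, for every $k\ge1$ and all sufficiently large $J$,
\begin{equation}\label{eq:quiet}
\P_y(Q_0\ge k,\ Q_1\ge k)\ge2q,\qquad y\le1.
\end{equation}
Take any $J$ times in $[1/5,1]$ forming an arithmetic progression with step $2\delta$, and let $Q$ count those at which $Y\le\delta$. For $y\le1$, Lemma~\ref{lem:cir}(i) and the Markov property give
\[
\E_yQ\ge cJ^{1-\nu},\qquad
\E_yQ^2\le\Bigl(1+C\sum_{i=1}^Ji^{-\nu}\Bigr)\E_yQ\le C'(\E_yQ)^2,
\]
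with constants independent of $J$. Here we used $\nu<1$. For large $J$, we have $\E_yQ\ge2k$, and the Paley--Zygmund inequality yields $\P_y(Q\ge k)\ge1/(4C')$.

Apply this bound to $Q_0$. Then apply it to $Q_1$, using the Markov property at the beginning of the $k$th quiet slot of phase $0$. This is possible because $Y\le1$ at that time, and the slots of phase $1$ begin between $1/5$ and $3/5$ time units later. We obtain~\eqref{eq:quiet} with $2q=(4C')^{-2}$.

\medskip
\emph{Step 2. Choice of constants.} We make the following choices in the indicated order. None of them depends on $\theta$.
\begin{enumerate}[\rm(C1)]
\item Choose $k$ with $2(1-q)^k\le q/4$. Then choose $J$ so large that~\eqref{eq:quiet} holds and $\varepsilon:=1/(2J^2)\le q/4$.
\item By Lemma~\ref{lem:cir}(ii), choose $\tau\in(0,1/10)$ such that, for $y\le1$, the oscillation of $N$ on $[1-\tau,1]$ is less than $1$ with $\P_y$-probability at least $1-q/4$.
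\item Choose $y_1\ge1$ such that $\P_y(D)\ge1-\varepsilon/4$ for $y\ge y_1$, where
\[
D=\{N_t-N_s\le-9\text{ for some }1-\tau\le s<t\le1-\tau/2\}.
\]
\item By Lemma~\ref{lem:cir}(ii), choose $y_2\ge y_1$ such that $\P_y(\max_{[0,1]}Y>y_2)\le\varepsilon/4$ for $y\le y_1$. Put $y_*=y_2/\delta$.
\item By Lemma~\ref{lem:cir}(ii), choose $K$ such that $\Omega_0=\{\|N\|\le K\}$ satisfies $\P_y(\Omega_0)\ge1-\varepsilon/4$ for $y\le y_*$.
\end{enumerate}
To justify (C3), write $N_t-N_{1-\tau}=\widetilde W(I_t)+\mu'I_t$, where $I_t=\int_{1-\tau}^tY_s^{2p}\,ds$ and $\widetilde W$ is a Wiener process. Considering its increments over unit intervals, we get, for every integer $n\ge1$,
\[
\P_y(D^c)\le\P_y(I_{1-\tau/2}<n)+\P\bigl(\widetilde W(1)>-9-|\mu|\bigr)^n.
\]
The second term is small for large $n$. For fixed $n$, the first term tends to zero as $y\to\infty$ by Lemma~\ref{lem:cir}(iii).

\medskip
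\emph{Step 3. The recursion.} Let $\psi(x)=\min\{1,(12-|x|)^+\}$. Fix five Lipschitz functions on $\R$, bounded in absolute value by $\psi$, with the following strict signs and zeros.
\begin{center}
\begin{tabular}{llll}
\toprule
&negative on&positive on&zero on\\
\midrule
$b_c$ (centering)&$[\ell,1],\ [4+\ell,5],\ \{9\}$&$[-1,-\ell],\ [3,4-\ell],\ \{7\}$&\\
$b_h$ (holding)&$\{1\},\ \{5\},\ \{9\}$&$\{-1\},\ \{3\},\ \{7\}$&$[-\frac12,\frac12],\ [\frac72,\frac92]$\\
$b_0$ (reading)&$\{\ell\},\ \{5\},\ \{9\}$&$[-1,-\ell],\ [3\ell,3]$&\\
$b_1$ (reading)&$\{1\},\ \{4+\ell\},\ \{9\}$&$[3,4-\ell],\ [4+3\ell,7]$&\\
$b_e$ (erasing)&$[1,5],\ \{9\}$&&$[6,7]$\\
\bottomrule
\end{tabular}
\end{center}
We also require $b_e\le0$ everywhere. Such functions exist because the sets in each row are disjoint and compact.

For a regular function $g$ on $[0,1)\times\R$ with $|g|\le\psi$, define
\[
\T g(t,x)=
\begin{cases}
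b_h(x)+\dfrac\ell\delta\,g\Bigl(\dfrac{t-t_{j,i}}\delta,\dfrac{x-4j}\ell\Bigr),&t\in[t_{j,i},t_{j,i}+\delta),\\[2mm]
b_j(x),&t\in[t_{j,i}+\delta,t_{j,i}+2\delta),\\
b_c(x),&t\in[0,\frac15),\ [\frac25,\frac35),\text{ or }[\frac45,1-\tau),\\
b_e(x),&t\in[1-\tau,1).
\end{cases}
\]
The time intervals in this formula are called \emph{stages}. The copy of $g$ in a slot vanishes unless $|x-4j|\le12\ell<1/2$, and there $b_h=0$ and $\psi=1$. Hence $\T g$ is regular and $|\T g|\le\psi$. Also, $\T$ preserves order.

By an \emph{extension} of $g$ we mean any regular function that coincides with $g$ for $|x|\le12$. Apply Lemma~\ref{lem:det} to each of the finitely many intervals and points in the two sign columns of the table. Take $K$ from (C5), $h=\min\{\delta,\tau/2\}$, and $\eta<1/2$ so small that the signs persist on closed $\eta$-neighborhoods. The neighborhoods used for $b_h$ do not meet the support of the copy of $g$. We obtain a number $\theta_2$, independent of $g$, with the following property. Let $\theta\ge\theta_2$, and let $X$ solve~\eqref{eq:ode} with the drift $\theta$ times an extension of $\T g$. Then, on $\Omega_0$, every stage obeys two rules:
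\begin{enumerate}[\rm(R1)]
\item If its function is listed as negative on $[u,v]$, and $X\le v$ at the beginning of the stage, then $X\le v+1$ during the stage and $X\le u$ at its end.
\item If its function is listed as positive on $[u,v]$, and $X\ge u$ at the beginning of the stage, then $X\ge v$ at its end.
\end{enumerate}
Here $u=v$ is allowed, and the function of a slot is $b_h$. The rules also hold on any subinterval of a stage of length at least $h$. Enlarging $\theta_2$, we ensure that they hold on $[0,1]$ for extensions of $-\psi$ with $u=v=1$, and for extensions of $\psi$ with $[u,v]=[-1,3]$.

Fix $\theta\ge\theta_2$. We say that $g$ has property (L) or (U) if, for all admissible parameters and every extension $\widetilde g$ of $g$, the flow $\Phi$ with drift $\theta\widetilde g$ satisfies, respectively,
\begin{align}
\P_y\bigl(\Phi_{0,1}(1)>1\bigr)&\le\varepsilon\qquad\text{for all }y\le y_*,\tag{L}\\
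\P_y\bigl(\Phi_{0,1}(-1)\ge3\bigr)&\ge q\qquad\text{for all }y\le1.\tag{U}
\end{align}
By (C5), the function $-\psi$ has property (L), and $\psi$ has property (U). We show that $\T$ preserves each property.

In Steps 4 and 5, $\widetilde g$ is an extension of $\T g$, and $\Phi$ is the flow with drift $\theta\widetilde g$. In a slot, the process $(X_{t_{j,i}+\delta s}-4j)/\ell$ solves~\eqref{eq:ode} with the rescaled noise from~\eqref{eq:scale} and with the drift $\theta$ times
\begin{equation}\label{eq:child}
(\delta/\ell)\,\widetilde g(t_{j,i}+\delta s,\,4j+\ell x).
\end{equation}
The function~\eqref{eq:child} is an extension of $g$.

\medskip
\emph{Step 4. If $g$ has property {\rm(L)}, then so does $\T g$.} Let $X_t=\Phi_{0,t}(1)$. We argue on $\Omega_0$. All five functions are negative at $9$, so $X\le10$ on $[0,1]$ by (R1).

First, let $y_1\le y\le y_*$. On $D$, the process $X$ visits $(-\infty,1]$ during $[1-\tau,1-\tau/2]$. Otherwise, it would stay in $(1,10]$, where the drift is nonpositive, although $N$ drops by $9$. Now (R1), applied from the time of this visit, gives $X_1\le1$. Hence $\P_y(X_1>1)\le\varepsilon/2$ by (C3) and (C5).

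Next, let $y\le y_1$. Put
\[
E_{j,i}=\bigl\{Y_{t_{j,i}}\le y_2,\ \Phi_{t_{j,i},\,t_{j,i}+\delta}(4j+\ell)>4j+\ell\bigr\}.
\]
Since $y_2/\delta=y_*$, relations~\eqref{eq:scale} and~\eqref{eq:child} and property (L) of $g$ give $\P_y(E_{j,i}\mid\F_{t_{j,i}})\le\varepsilon$. Consequently, $\P_y(E_{0,i}\cap E_{1,i'})\le\varepsilon^2$ for all $i,i'$. Suppose that $\max_{[0,1]}Y\le y_2$, and consider two cases.
\begin{itemize}
\item None of the events $E_{0,i}$ occurs. The first stage gives $X_{1/5}\le\ell$. This bound passes through each slot of phase $0$ by the monotonicity of the flow, and through each reading stage by (R1). Thus $X_{2/5}\le1$. The functions $b_c,b_h,b_1,b_e$ used afterwards are negative at $1$, so $X_1\le1$.
\item None of the events $E_{1,i}$ occurs. The functions $b_c,b_h,b_0$ are negative at $5$, so $X_{2/5}\le5$, and then $X_{3/5}\le4+\ell$. As in the first case, this bound passes through phase $1$. Hence $X_{1-\tau}\le5$, and the last stage gives $X_1\le1$.
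\end{itemize}
Therefore, by (C4) and (C5),
\[
\P_y(X_1>1)\le\frac\varepsilon4+\frac\varepsilon4+J^2\varepsilon^2=\varepsilon.
\]

\emph{Step 5. If $g$ has property {\rm(U)}, then so does $\T g$.} Let $y\le1$, $X_t=\Phi_{0,t}(-1)$, and
\[
S_{j,i}=\bigl\{Y_{t_{j,i}}\le\delta,\ \Phi_{t_{j,i},\,t_{j,i}+\delta}(4j-\ell)\ge4j+3\ell\bigr\},\qquad S_j=\bigcup_iS_{j,i}.
\]
If the slot is quiet, then $\P_y(S_{j,i}\mid\F_{t_{j,i}})\ge q$ by property (U) of $g$. Conditioning successively at the first $k$ quiet slots of phase $j$, we get $\P_y(\{Q_j\ge k\}\setminus S_j)\le(1-q)^k$. Thus, by~\eqref{eq:quiet} and (C1),
\[
\P_y(S_0\cap S_1)\ge2q-q/4.
\]

We now argue on $\Omega_0\cap S_0\cap S_1$. Suppose that $X\ge4j-\ell$ at the beginning of phase $j$. By (R2), each slot ends with $X\ge4j-1$, and the following reading stage restores $X\ge4j-\ell$. A slot for which $S_{j,i}$ occurs therefore ends with $X\ge4j+3\ell$, and the following reading stage gives $X\ge4j+3$. Since $b_h$ and $b_j$ are positive at $4j+3$, the last bound also holds at the end of the phase. Together with (R2) for the centering stages, this gives successively
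\[
X_{1/5}\ge-\ell,\quad X_{2/5}\ge3,\quad X_{3/5}\ge4-\ell,\quad X_{4/5}\ge7,\quad X_{1-\tau}\ge7.
\]
In the last stage, the drift vanishes on $[6,7]$. If the oscillation of $N$ on $[1-\tau,1]$ is less than $1$, then $X$ cannot cross this interval, so $X_1\ge6$. By (C2) and (C5),
\[
\P_y(X_1\ge3)\ge2q-\frac q4-\frac q4-\frac\varepsilon4\ge q.
\]

\emph{Step 6. Passage to the limit.} Put $g_n^\pm=\T^n(\pm\psi)$. The functions $g_n^+$ decrease in $n$ and have property (U). The functions $g_n^-$ increase in $n$ and have property (L). Define
\[
\mathcal C_0=[0,1),\qquad \mathcal C_{n+1}=\bigcup_{j,i}(t_{j,i}+\delta\,\mathcal C_n).
\]
These sets decrease, and $\mathcal C_n$ has measure $(2J\delta)^n=5^{-n}$. For $t\notin\mathcal C_n$, the function $\T^ng(t,\cdot)$ does not depend on $g$. Hence all the functions $g_m^\pm(t,\cdot)$ with $m\ge n$ coincide, and we denote them by $f(t,\cdot)$. On the null set $\bigcap_n\mathcal C_n$, put $f=0$.

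Each $f(t,\cdot)$ is a finite sum of functions $\ell^{n\alpha_*}b((x-z)/\ell^n)$, where $b$ is one of the five functions in the table. No two summands are nonzero at the same point, so at most two of them contribute to $f(t,x)-f(t,x')$. The rescaling preserves the seminorm $[\,\cdot\,]_{\alpha_*}$, and (i) follows.

Let $|x|\le1$ and $y\le1$. The solutions $X^{n,\pm}$ with drifts $\theta g_n^\pm$ and initial value $x$ are monotone in $n$. By dominated convergence, their limits $X^\pm$ solve~\eqref{eq:ode} with $b=\theta f$. Properties (U) and (L), monotonicity in $x$, and monotonicity in $n$ give
\[
\P_y(X_1^+\ge3)\ge q,\qquad \P_y(X_1^->1)\le\varepsilon.
\]
This proves (ii) with $q_0=q-\varepsilon$.
\end{proof}

\subsection{Nonuniqueness in law from an arbitrary initial point}

\begin{thm}\label{th:non}
Let $\nu<1$, $\alpha\in[0,1)$, and $\chi\ge1$. There is a function $a\in\A_\alpha$, with $a(t,\cdot)$ Lipschitz for each fixed $t$, such that Eq.~\eqref{eq:X} has two strong solutions with different laws
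\begin{enumerate}[\rm(i)]
\item for all $|\theta|\ge\theta_2$ if $\chi=1$;
\item for all $\theta\ne0$ if $\chi>1$.
\end{enumerate}
Neither $a$ nor $\theta_2$ depends on $x_0\in\R$, $y_0>0$, or $\rho\in(-1,1)$.
\end{thm}

\begin{proof}
The condition $\chi\ge1$ implies $p\ge1/2$ and $\alpha\le\alpha_*$. Take $f$ and $\theta_2$ from Proposition~\ref{prop}. If $\chi=1$, put
\[
a(t,x)=f(t-1,x)\ \text{ for }t\in[1,2),\qquad a(t,x)=-f(t-3,x)\ \text{ for }t\in[3,4).
\]
If $\chi>1$, put $r_n=4^{-n}$ and
\[
a(t,x)=(-1)^nn\,r_n^{H-1}f\bigl(t/r_n-1,\ x/r_n^H\bigr)\quad\text{for }t\in[r_n,2r_n),\ n\ge1.
\]
In both cases, let $a=0$ at all other times. In the second case, the $n$th piece is bounded by $nr_n^{H-1}$ and has seminorm $nr_n^{\chi-1}[f]_\alpha$. Since $H\ge\chi>1$, we have $a\in\A_\alpha$.

For every $\theta$ in the statement, there are $t_0>0$, $r\in(0,1]$, and $\theta'\ge\theta_2$ such that
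\[
\theta a(t,x)=\theta'r^{H-1}f\bigl((t-t_0)/r,\ x/r^H\bigr),\qquad t\in[t_0,t_0+r),
\]
and $a=0$ on some interval $[s_0,t_0)$ with $s_0<t_0$. Let $\underline X\le\overline X$ be the minimal and maximal solutions of~\eqref{eq:X}. Given $\F_{s_0}$ and the path of $B$, the variable $\underline X_{t_0}$ is Gaussian with positive variance. Moreover, $\P(Y_{t_0}\le r)>0$ by~\eqref{eq:law} below. Hence the event
\[
\bigl\{|\underline X_{t_0}|\le r^H,\ Y_{t_0}\le r\bigr\}
\]
has positive probability. On this event, we apply~\eqref{eq:scale} and Proposition~\ref{prop}. With conditional probability at least $q_0$, the path of $\underline X$ on $[0,t_0]$ has two continuations that solve the equation and differ at time $t_0+r$. Both lie between $\underline X$ and $\overline X$. Therefore $\P(\underline X_{t_0+r}<\overline X_{t_0+r})>0$. Since these two variables are ordered, their laws are different.
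\end{proof}

\section{Existence and uniqueness results for strong solutions}\label{sec:uniq}

We now show that the restrictions on $\nu$, $\chi$, and the size of $\theta$ in Theorem~\ref{th:non} cannot be removed. Only small increments of the drift matter, so we use the seminorm
\[
[a]_\alpha^\circ=\lim_{r\downarrow0}\ \sup_t\sup_{0<|x-x'|\le r}\frac{|a(t,x)-a(t,x')|}{|x-x'|^\alpha}\le[a]_\alpha.
\]
In case (i) below, the noise does not degenerate. This case is essentially classical and is included to complete the classification.

\begin{thm}\label{th:uniq}
Let $\alpha\in[0,1)$ and $a\in\A_\alpha$. Suppose that one of the following conditions holds:
\begin{enumerate}[\rm(i)]
\item $\nu\ge1$;
\item $\chi<1$;
\item $\chi=1$ and $|\theta|[a]_\alpha^\circ<\theta_1$, where $\theta_1>0$ is a constant depending only on $\nu,\lambda,p,\rho$.
\end{enumerate}
Then Eq.~\eqref{eq:X} has a strong solution, and pathwise uniqueness and uniqueness in law hold.
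\end{thm}

\begin{proof}
We first treat cases (ii) and (iii). For every $A>|\theta|[a]_\alpha^\circ$, there is $L<\infty$ such that the function $b=\theta a$ satisfies
\begin{equation}\label{eq:AL}
|b(t,x)-b(t,x')|\le A|x-x'|^\alpha+L|x-x'|.
\end{equation}
In case (iii), we take $A<\theta_1$. Let $b^n$ be mollifications of $b$ in $x$. They are regular, smooth in $x$, and uniformly bounded. They satisfy~\eqref{eq:AL} and converge to $b$ almost everywhere.

Fix $n$ and $T>0$, and let $\Phi$ be the flow with drift $b^n$. The derivative
\[
\partial_x\Phi_{t,T}(x)=\exp\int_t^T\partial_xb^n\bigl(s,\Phi_{t,s}(x)\bigr)\,ds
\]
is positive and bounded. By the Markov property, its conditional expectation given $\F_t$ has the form $w(t,x,Y_t)$, where $w$ is continuous in $x$. Put $G(t,y)=\sup_xw(t,x,y)$.

If $dZ_s=\beta_s\,ds+dN_s$ with a bounded progressively measurable $\beta$, then $s\mapsto\Phi_{s,T}(Z_s)$ is Lipschitz. Differentiating it gives the Alekseev--Gr\"obner formula
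\begin{equation}\label{eq:AG}
Z_T-\Phi_{t,T}(Z_t)=\int_t^T\partial_x\Phi_{s,T}(Z_s)\bigl(\beta_s-b^n(s,Z_s)\bigr)\,ds.
\end{equation}

\emph{Step 1. An integral inequality for $G$.} Start the system at time $t$ with $Y_t=y>0$. Put
\[
U_s=\sqrt{1-\rho^2}\int_t^sY_u^p\,dB_u^\perp,\qquad \Sigma_{t,s}=(1-\rho^2)\int_t^sY_u^{2p}\,du.
\]
Let $\xi$ solve $d\xi_s=b^n(s,\xi_s)\,ds+d(N_s-U_s)$ with $\xi_t=x$. Given $B$, the processes $\xi$ and $Y$ are nonrandom, whereas $U_s$ is centered Gaussian with variance $\Sigma_{t,s}>0$. Apply~\eqref{eq:AG} to $Z=\xi+U+z$, where $z\in\R$, and take expectations. We get
\[
\E\,\Phi_{t,T}(x+z)=z+\E\,\xi_T+\int_t^T\E F_s(U_s+z)\,ds,
\]
where
\[
F_s(v)=w(s,\xi_s+v,Y_s)\bigl(b^n(s,\xi_s+v)-b^n(s,\xi_s)\bigr).
\]
Since $|F_s(v)|\le C_n|v|$, the difference quotients of $z\mapsto\E(F_s(U_s+z)\mid B)$ at zero are bounded by a constant. This is immediate for $|z|\ge\Sigma_{t,s}^{1/2}$, and for smaller $|z|$ it follows by differentiating the Gaussian density. Thus we may differentiate at $z=0$ and obtain
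\[
w(t,x,y)=1+\int_t^T\E\bigl(F_s(U_s)U_s/\Sigma_{t,s}\bigr)\,ds.
\]
By~\eqref{eq:AL} and the time homogeneity of $Y$,
\begin{equation}\label{eq:G}
G(t,y)\le1+\int_0^{T-t}\E_y\Bigl[\bigl(A\Sigma_{0,s}^{-(1-\alpha)/2}+L\bigr)G(t+s,Y_s)\Bigr]\,ds.
\end{equation}

\emph{Step 2. A weighted bound independent of $n$.} Let $\kappa=\min\{\nu,1\}/4$, $\varphi(y)=1+y^{-\kappa}$, and $\bar y=\min\{y,1\}$. For $s\le1$, Lemma~\ref{lem:cir}(iv),(v) gives
\[
\E_y\varphi(Y_s)^2\le C(s+\bar y)^{-2\kappa},\qquad
\E_y\Sigma_{0,s}^{-(1-\alpha)}\le Cs^{-(1-\alpha)}(s+\bar y)^{-2p(1-\alpha)}.
\]
For $s>1$, both expectations are bounded by a constant, by the Markov property at time $s-1$ and by $\Sigma_{0,s}\ge\Sigma_{0,1}$. Put $m=p(1-\alpha)>0$, so that $-(1-\alpha)/2=(1-\chi)+(m-1)$. By the Cauchy--Schwarz inequality,
\[
\E_y\Bigl[\bigl(A\Sigma_{0,s}^{-(1-\alpha)/2}+L\bigr)\varphi(Y_s)\Bigr]
\le CA\,s^{1-\chi}\frac{s^{m-1}}{(s+\bar y)^{m+\kappa}}\ind_{s\le1}+C(A+L)\varphi(y).
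\]
We have $\int_0^\infty s^{m-1}(s+\bar y)^{-m-\kappa}\,ds=C\bar y^{-\kappa}\le C\varphi(y)$. Hence, for $\Lambda>0$, the integral of the left-hand side against $e^{-\Lambda s}\,ds$ over $(0,\infty)$ is at most
\begin{equation}\label{eq:contr}
C_0\Bigl(A\sup_{0<s\le1}s^{1-\chi}e^{-\Lambda s}+\frac{A+L}\Lambda\Bigr)\varphi(y),
\end{equation}
where $C_0$ depends only on $\nu,\lambda,p,\alpha,\rho$. For $\chi=1$, set $\theta_1=1/(2C_0)$. In both cases (ii) and (iii), we can choose $\Lambda$ so large that~\eqref{eq:contr} is at most $\varphi(y)/2$. Then~\eqref{eq:G} shows that the finite number
\[
M=\sup_{t\le T,\ y>0}e^{-\Lambda(T-t)}G(t,y)/\varphi(y)
\]
satisfies $M\le1+M/2$. Therefore, for all $n$,
\begin{equation}\label{eq:w}
w(t,x,y)\le2e^{\Lambda T}\varphi(y).
\end{equation}

\emph{Step 3. Convergence of approximations.} Let $X^n$ be the solution with drift $b^n$ started from $x_0$. For any process $Z$ as in~\eqref{eq:AG} with $Z_0=x_0$, relations~\eqref{eq:AG} and~\eqref{eq:w} and the bound $\int_0^T\E\varphi(Y_s)^2\,ds<\infty$ give
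\begin{equation}\label{eq:stab}
\E|Z_T-X_T^n|\le C_T\Bigl(\E\int_0^T|\beta_s-b^n(s,Z_s)|^2\,ds\Bigr)^{1/2},
\end{equation}
where $C_T$ does not depend on $n$ or $Z$. If $Z$ is a solution of~\eqref{eq:X}, then the right-hand side tends to zero by Lemma~\ref{lem:occ}. Thus every solution is the limit of the same functionals $X^n$ of $(B,W)$. This proves both uniqueness statements.

Taking $Z=X^{n'}$ in~\eqref{eq:stab} and using Lemma~\ref{lem:occ} again, we see that $X_T^n$ is a Cauchy sequence in $L^1$ for each $T$. The processes $X^n-N$ have a common Lipschitz constant. Hence $X^n$ converges in probability, uniformly on compact intervals, to a process $X$ adapted to the filtration of $(B,W)$, and $X-N$ has the same Lipschitz constant. Omitting the time argument, we have
\[
|b^n(X^n)-b(X)|\le|b^n-b^k|(X^n)+|b^k(X^n)-b^k(X)|+|b^k-b|(X).
\]
Integrate over $[0,T]\times\Omega$, and let $n\to\infty$ and then $k\to\infty$. The middle term tends to zero because $b^k$ is regular, and the other two by Lemma~\ref{lem:occ}. So $X$ solves~\eqref{eq:X}.

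\medskip
\emph{Step 4. Case {\rm(i)}.} For $\eta\in(0,y_0)$, replace $Y$ by $\max\{Y,\eta\}$ in the definition of $N$. Then $\Sigma_{0,s}\ge c_\eta s$, and~\eqref{eq:G} gives~\eqref{eq:w} with $\varphi=1$ and a suitable $\Lambda$, for arbitrary $A$ and $L$. Lemma~\ref{lem:occ} and Step~3 remain valid and yield a strong solution $X^{(\eta)}$ of the modified equation.

Let $\zeta_\eta=\inf\{t:Y_t\le\eta\}$, and let $X$ solve~\eqref{eq:X} up to time $\zeta_\eta$. Continue it after $\zeta_\eta$ by the modified flow with drift $b^n$, apply~\eqref{eq:stab}, and let $n\to\infty$. This shows that $X=X^{(\eta)}$ on $[0,\zeta_\eta)$. For $\nu\ge1$, the process $Y$ does not reach zero, so $\zeta_\eta\to\infty$ as $\eta\downarrow0$. Hence the processes $X^{(\eta)}$ fit together into a strong solution, and every solution coincides with it.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}[Heston model]
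Let $S_0,V_0,k,m,\gamma>0$ and $|\rho|<1$, and consider the system
\[
dS_t=\theta\,\widetilde a(t,S_t)S_t\,dt+S_t\sqrt{V_t}\,dW_t,\qquad
dV_t=k(m-V_t)\,dt+\gamma\sqrt{V_t}\,dB_t.
\]
Uniqueness in law holds for all bounded Borel $\widetilde a$ and all $\theta$ if and only if $2km\ge\gamma^2$. If $2km<\gamma^2$, then there is one bounded Borel function $\widetilde a$ for which the system has a unique strong solution for small $|\theta|$, and two strong solutions with different laws for large $|\theta|$.
\end{example}

Every solution $S$ is a stochastic exponential, so it is positive. The processes $X=(\sqrt2/\gamma)\log S$ and $Y=2V/\gamma^2$ satisfy~\eqref{eq:X}--\eqref{eq:Y} with
\[
p=\frac12,\quad \nu=\frac{2km}{\gamma^2},\quad\lambda=k,\quad\mu=-\frac{\gamma}{2\sqrt2},\quad
a(t,x)=\frac{\sqrt2}\gamma\,\widetilde a\bigl(t,e^{\gamma x/\sqrt2}\bigr).
\]
It remains to apply Theorems~\ref{th:non} and~\ref{th:uniq} with $\alpha=0$ and $\chi=1$. Note that $[a]_0^\circ=0$ if $a$ is uniformly continuous in $x$, uniformly in $t$. For such bounded drifts, uniqueness holds for all $\theta$ without the Feller condition.

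\begin{example}[Other powers of the CIR process]
Let $\nu<1$. If $p<1/2$, then Eq.~\eqref{eq:X} has a unique strong solution for every bounded Borel drift. If $p=1$, then uniqueness in law holds for all $a\in\A_\alpha$ and all $\theta$ if and only if $\alpha>1/3$.
\end{example}

In the first case, $\chi<1$ for $\alpha=0$. In the second case, $\chi=\frac32(1-\alpha)$.

\begin{example}[Bachelier model for the volatility]
Let $W^1$ and $W^2$ be independent Wiener processes. There are a bounded Borel function $b$ and a constant $R>0$ such that uniqueness in law fails for the system
\[
dX_t=b(t,X_t)\,dt+2^{-1/2}\min\{|V_t|,R\}\,dW_t^1,\qquad dV_t=dW_t^2,\qquad X_0=0,\quad V_0=1.
\]
This system satisfies all assumptions of~\cite[Thm.~2]{BMRZ}, except that $\sigma_2$ vanishes at one point.
\end{example}

The process $Y=V^2/2$ solves~\eqref{eq:Y} with $\nu=1/2$, $\lambda=0$, and $dB_t=\operatorname{sign}(V_t)\,dW_t^2$. Take $b=\theta_2a$ from Theorem~\ref{th:non}(i) with $p=1/2$ and $\mu=\rho=0$. Without the truncation at $R$, the minimal and maximal solutions differ at time $2$ with positive probability. For large $R$, this event intersects $\{\max_{[0,2]}|V|\le R\}$ in a set of positive probability. On that set, the truncation does not change the noise on $[0,2]$. Hence the minimal and maximal solutions of the truncated equation also have different laws.

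\begin{remark}
Our counterexamples use the dependence of the drift on time. We do not know whether uniqueness can fail in the Heston model with a bounded drift $a(x)$. For $\chi=1$, we also do not determine the best value of the constant $\theta_1$.
\end{remark}

\section{Appendix}\label{app}

The first lemma is deterministic.

\begin{lemma}\label{lem:det}
Let $u\le v$ and $K,c,\eta,h>0$. For all $\theta$ above a threshold depending only on these numbers, the following holds. Let $[s,t]\subset[0,1]$, $t-s\ge h$, and $\|N\|\le K$, and let $dX_r=\theta g(r,X_r)\,dr+dN_r$ on $[s,t]$.
\begin{enumerate}[\rm(i)]
\item If $g\le-c$ on $[s,t)\times[u-\eta,v+\eta]$ and $X_s\le v$, then $\max_{[s,t]}X\le v+\eta$ and $X_t\le u$.
\item If $g\ge c$ on the same set and $X_s\ge u$, then $X_t\ge v$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry, it suffices to prove (i). Let $\theta$ be so large that $\theta ch/2>v-u+3\eta$ and $Kd^{1/3}\le\eta/2+\theta cd/2$ for all $d\ge0$. If $X$ stays in $[u-\eta,v+\eta]$ during a time interval of length $d$, then its increment is at most $\eta/2-\theta cd/2$. Hence $X$ cannot cross $[v,v+\eta]$ or $[u-\eta,u]$ upwards, and it cannot stay in $[u-\eta,v+\eta]$ throughout $[s,t]$. So it remains below $v+\eta$, visits $(-\infty,u-\eta)$, and remains below $u$ after that visit.
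\end{proof}

The next lemma collects standard estimates for the CIR process.

\begin{lemma}\label{lem:cir}
The following statements hold for $0<t\le1$, uniformly over admissible parameters.
\begin{enumerate}[\rm(i)]
\item $\P_y(Y_t\le\delta)\le C(\delta/t)^\nu$ for all $y\ge0$ and $\delta>0$. If $y\le1$, $\delta\le1$, and $t\ge1/5$, then $\P_y(Y_t\le\delta)\ge c\delta^\nu$ with $c>0$.
\item The variables $\max_{[0,1]}Y$ and $\|N\|$ are bounded in $\P_y$-probability, uniformly for $y$ in a bounded set.
\item $\P_y(\min_{[0,1]}Y<e^{-\lambda}y/2)\le C_ky^{-k}$ for $y\ge1$ and every integer $k\ge1$.
\item $\E_yY_t^{-m}\le C_m(t+y)^{-m}$ for $0<m<\min\{\nu,1\}$.
\item $\E_y\bigl(\int_0^tY_s^{2p}\,ds\bigr)^{-m}\le C_mt^{-m}(t+y)^{-2pm}$ for every $m>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For every $t>0$, the law of $Y_t$ is a scaled noncentral chi-square law~\cite{CIR}. Equivalently,
\begin{equation}\label{eq:law}
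Y_t\stackrel d=c_t\,\Gamma_{\nu+\Pi},\qquad c_t=\int_0^te^{-\lambda's}\,ds,
\end{equation}
where $\Pi$ is Poisson with mean $z=ye^{-\lambda't}/c_t$ and, given $\Pi$, the variable $\Gamma_{\nu+\Pi}$ has the gamma law with shape $\nu+\Pi$ and scale $1$. For $t\le1$, we have $e^{-\lambda}t\le c_t\le t$. Statement (i) follows from
\[
e^{-z}\,\P(c_t\Gamma_\nu\le\delta)\le\P_y(Y_t\le\delta)\le\P(c_t\Gamma_\nu\le\delta).
\]
For (iv), combine Jensen's inequality with the bounds
\[
\E\,\Gamma_{\nu+k}^{-m}\le C(1+k)^{-m},\qquad \E\frac1{1+\Pi}\le\frac2{1+z},\qquad c_t(1+z)\ge e^{-\lambda}(t+y).
\]

The coefficients of~\eqref{eq:Y} have at most linear growth, so $\E_y\max_{[0,1]}Y^k\le C_k(1+y)^k$. The Burkholder--Davis--Gundy inequality and Kolmogorov's continuity criterion now give (ii). Further, $e^{\lambda't}Y_t\ge y+M_t$, where $M_t=\int_0^te^{\lambda's}\sqrt{2Y_s}\,dB_s$. For $y\ge1$, we have $\E_y\max_{[0,1]}|M|^{2k}\le C_ky^k$, and Markov's inequality gives (iii).

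By~\eqref{eq:scale}, it suffices to prove (v) for $t=1$. Let $I=\int_0^1Y_s^{2p}\,ds$. By the comparison theorem, $\E_ye^{-I}$ is largest for $y=0$ and $\lambda'=\lambda$, so it is at most $e^{-c}$ for some $c>0$. Divide $[0,1]$ into $n$ equal parts and apply~\eqref{eq:scale} to each of them. This gives $\E_y\exp(-n^{1+2p}I)\le e^{-cn}$, whence
\[
\P_y(I\le n^{-1-2p})\le e^{1-cn}.
\]
Thus all negative moments of $I$ are bounded uniformly in $y$, which proves (v) for $y\le1$. For $y\ge1$, statement (iii) and the Cauchy--Schwarz inequality give $\E_yI^{-m}\le Cy^{-2pm}+C_ky^{-k/2}$, and we take $k\ge4pm$.
\end{proof}

The last lemma is a consequence of a one-dimensional form of Krylov's estimate~\cite[Ch.~2]{K}. We include a direct proof.

\begin{lemma}\label{lem:occ}
Let $T,C_1>0$, and let $g_n$ be uniformly bounded Borel functions on $[0,T]\times\R$ that tend to zero almost everywhere. Then
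\[
\E\int_0^T|g_n(s,Z_s)|\,ds\to0,
\]
uniformly over processes $Z_t=x_0+\int_0^t\beta_s\,ds+N_t$ with progressively measurable $\beta$ such that $|\beta|\le C_1$.
\end{lemma}

\begin{proof}
For $\eta>0$, let $\pi_s(dx)=\P(Z_s\in dx,\ Y_s\ge\eta)$. Take an independent copy $(Z',Y')$ of $(Z,Y)$. The semimartingale $Z-Z'$ has quadratic variation $\int(Y_s^{2p}+Y_s'^{\,2p})\,ds$. By Tanaka's formula, its expected local time at time $T$ is bounded uniformly in the level and in $\beta$. The occupation formula therefore gives
\[
\int_0^T(\pi_s\otimes\pi_s)\bigl(|x-x'|\le r\bigr)\,ds\le C\eta^{-2p}r,\qquad r>0.
\]
Hence the convolutions $\pi_s*(r^{-1}\ind_{[0,r]})$ have norm at most $C\eta^{-p}$ in $L^2([0,T]\times\R)$. Letting $r\downarrow0$, we see that the measure $\pi_s(dx)\,ds$ has a density satisfying the same bound. Consequently, for every $R>0$,
\[
\E\int_0^T|g_n(s,Z_s)|\,ds\le C\eta^{-p}\|g_n\|_{L^2([0,T]\times[-R,R])}+C\int_0^T\bigl(\P(Y_s<\eta)+\P(|Z_s|>R)\bigr)\,ds.
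\]
The first term tends to zero as $n\to\infty$. The second is small for small $\eta$ and large $R$, uniformly in $\beta$, because $\P(Y_s=0)=0$ and $|Z_s|\le|x_0|+C_1T+|N_s|$.
\end{proof}

\end{document}
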